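# A Short Proof of the Imbalance Bounds for Neural Score Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching on a low-dimensional score is justified when small imbalance in the score forces small imbalance in the covariates. Clivio et al. (2022) proved bounds of this kind for total variation, general integral probability metrics, the linear MMD and the Wasserstein distance. Their argument conditions each test function on the score, and relies on the conditional distribution theory of Gaussian and elliptical vectors. We condition the treatment instead. The bounds for balancing scores then follow from one identity and one characteristic function. The bounds for arbitrary scores follow from these by redrawing the treatment. The proof is self-contained, keeps every constant, and removes two rank assumptions.

## 1 INTRODUCTION

In an observational study, treated and control subjects usually differ before any treatment is given. If a drug is prescribed mostly to frail patients, for example, a direct comparison of outcomes confuses the effect of the drug with that of frailty. *Matching* selects controls so as to reduce such differences, which are called *imbalance*.

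Close matches are rare when there are many covariates $X$, so one often matches on a low-dimensional score $b(X)$. In *neural score matching* (Clivio et al., 2022), the score is a hidden layer of a network trained to predict the treatment. The main theorem behind the method bounds the imbalance in $X$ by the imbalance in $b(X)$. Its general form is Proposition 7 of that paper, and its forms for balancing scores are Propositions 1, 5 and 6. Our numbering refers to the current arXiv version.

In this work, we give a shorter proof of all four statements. Our contributions are the following. (a) For a balancing score, we write every difference of group means as an integral against a single scalar function of the score. The bounds follow without computing any conditional law of $X$. (b) We obtain the bounds for arbitrary scores as a direct consequence, by redrawing the treatment so that the score becomes balancing. (c) As by-products, we remove the rank assumptions from the Wasserstein bound, show that the linear bounds survive matching, and relate the total variation error term to the calibration error.

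## 2 IMBALANCE IN CAUSAL INFERENCE

### 2.1 Problem Setup

Let $(X,T)\sim P$, where $T\in\{0,1\}$ is the treatment and $\pi:=P(T=1)\in(0,1)$. A *score* is a random variable $B=b(X)$ with $b$ measurable. Both $X$ and $B$ take values in standard Borel spaces, which are Euclidean whenever $b$ is linear. For an integrable random variable or vector $Z$, the difference of group means is

$$
\Delta[Z]:=\mathbb E[Z\mid T=1]-\mathbb E[Z\mid T=0]=\mathbb E[HZ],
\qquad H:=\frac{T}{\pi}-\frac{1-T}{1-\pi}.
$$

We write $\|\cdot\|$ for the Euclidean norm and $M^+$ for the Moore–Penrose inverse. We fix any matrix norm $|||\cdot|||$ satisfying $\|Mx\|\le|||M|||\,\|x\|$.

For a positive semi-definite $\Sigma$, we call $X$ *elliptical with matrix $\Sigma$* if it has a finite mean $\mu$ and, for some function $\phi$,

$$
\mathbb E\exp\big(i\,z^\top(X-\mu)\big)=\phi(z^\top\Sigma z)\qquad\text{for all }z.
$$

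This includes every elliptical vector with covariance matrix $\Sigma$. The Gaussian case is $\phi(s)=e^{-s/2}$.

### 2.2 Key Concepts

Let $\mathcal F$ be a class of measurable functions $f$ such that $f(V)$ is integrable. The $\mathcal F$-imbalance in $V$ is the integral probability metric (IPM) between the laws of $V$ in the two groups:

$$
\mathcal I_{\mathcal F}(V):=\mathrm{IPM}_{\mathcal F}\big(P(V\mid T=1),P(V\mid T=0)\big)=\sup_{f\in\mathcal F}\big|\Delta[f(V)]\big|.
$$

Three classes are named after the discrepancies they define:

- $\mathrm{TV}$ consists of the functions with $|f|\le1$.
- $\mathrm{MMD}$ consists of the linear forms of norm at most one, so that $\mathcal I_{\mathrm{MMD}}(V)=\|\Delta[V]\|$.
- $\mathrm{Wass}$ consists of the $1$-Lipschitz functions.

For any function $b$, matrix $M$, vector $r$ and $D\in\{\mathrm{MMD},\mathrm{Wass}\}$,

$$
\mathcal I_{\mathrm{TV}}(b(V))\le\mathcal I_{\mathrm{TV}}(V),
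\qquad
\mathcal I_D(MV+r)\le|||M|||\;\mathcal I_D(V).
\tag{1}
$$

Indeed, $|f\circ b|\le1$ when $|f|\le1$; $\Delta[MV+r]=M\Delta[V]$; and $v\mapsto f(Mv+r)$ is $|||M|||$-Lipschitz when $f$ is $1$-Lipschitz. As in the original paper, all the lower bounds below are instances of (1). Translations do not change these three imbalances, so a bias term in a linear score may be ignored.

## 3 RELATED WORK

The only earlier proof of the full set of bounds that we know is that of Clivio et al. (2022). It replaces each test function $f$ by $\beta\mapsto\mathbb E[f(X)\mid B=\beta]$ and studies this function case by case:

- Total variation: Jensen's inequality shows that it is bounded.
- Linear MMD: the theorem of Cambanis et al. (1981, Corollary 5) on conditional laws of elliptical vectors shows that it is affine.
- Wasserstein distance: the formula for a conditional Gaussian law is used to compute it and estimate its Lipschitz constant. The rank assumptions enter here.

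Non-balancing scores are then handled by an auxiliary proposition, whose hypothesis is checked by returning to the earlier proofs.

The ingredients of our argument have precedents. Identity (2) below rests on the easy half of Theorem 2 of Rosenbaum and Rubin (1983). The total variation equality is an instance of the invariance of divergences under sufficient statistics (Csiszár, 1967). Clivio et al. (2024) project a density ratio onto a representation, much as we project $H$, and bound the resulting bias by an $L^2$ error. Clivio et al. (2026) express that bias through a conditional covariance.

For linear scores, splitting $X$ into a regression part and an uncorrelated residual is classical. Rubin and Thomas (1992) used such a splitting, together with ellipsoidal symmetry, to study matching. The identity for means that appears in our proof also underlies sliced inverse regression (Li, 1991). Finally, redrawing a variable from its conditional law is the device of the conditional randomisation test (Candès et al., 2018).

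What we add is the combination of these ideas into a short proof. None of the results just cited is used in it.

## 4 CONDITIONING THE TREATMENT

In this section, we state the bounds, first for balancing scores and then for arbitrary ones.

### 4.1 Balancing Scores

**Definition 1.** The score $B=b(X)$ is *balancing* if $X\perp\!\!\!\perp T\mid B$.

For such a score, $\mathbb E[H\mid X]=\mathbb E[H\mid B]=:h(B)$, and $h$ is bounded. The tower property gives, for every integrable $f(X)$,

$$
\boxed{\;\Delta[f(X)]=\mathbb E\big[h(B)\,f(X)\big].\;}
\tag{2}
$$

The right-hand side is an integral under the marginal law of $X$, which is the law on which the distributional assumptions are made. We will never need a formula for $h$.

Write $f_b(\beta):=\mathbb E[f(X)\mid B=\beta]$ and $\mathcal F_b:=\{f_b:f\in\mathcal F\}$. The first result combines Propositions 1 and 5 of Clivio et al. (2022).

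**Proposition 1.** *If $B$ is balancing, then for any class $\mathcal F$ and any $\mathcal G\supseteq\mathcal F_b$,*

$$
\mathcal I_{\mathrm{TV}}(X)=\mathcal I_{\mathrm{TV}}(B),
\qquad
\mathcal I_{\mathcal F}(X)=\mathcal I_{\mathcal F_b}(B)\le\mathcal I_{\mathcal G}(B).
$$

*Proof:* See Appendix A.1. $\square$

### 4.2 Bounds For Linear Scores

Now let $B=WX$ with $W\neq0$, and put

$$
A:=\Sigma W^\top(W\Sigma W^\top)^+.
$$

This is the matrix $W_\Sigma^+$ of the original paper. We consider two cases:

- **(E)** $X$ is elliptical with matrix $\Sigma$, and $D=\mathrm{MMD}$.
- **(G)** $X$ is Gaussian with covariance matrix $\Sigma$, and $D=\mathrm{Wass}$.

**Proposition 2.** *If $B=WX$ is balancing, then in both cases (E) and (G),*

$$
\frac{1}{|||W|||}\,\mathcal I_D(B)\le\mathcal I_D(X)\le|||A|||\;\mathcal I_D(B).
$$

*Proof:* See Appendix A.2. $\square$

This is Proposition 6 of Clivio et al. (2022), except that in case (G) we allow $\Sigma$ to be singular and $W$ to have any rank. The idea is to write $X=AB+R$ in (2). In case (E), the residual $R$ cancels by a change of sign. In case (G), it can be held fixed.

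Clivio et al. caution that the distributional assumptions may fail after matching. At the population level, matching on $B$ reweights subjects by a function of $(B,T)$. In (2) this changes only $h$, so the assumptions are needed only before matching.

**Corollary 2.1.** *Let $P$ satisfy the hypotheses of Proposition 2. Let $P'$ have a density $w(B,T)$ with respect to $P$, with $0<P'(T=1)<1$ and $\mathbb E_{P'}\|X\|<\infty$. Then the bounds of Proposition 2 hold for the imbalances under $P'$, with the same matrix $A$.*

*Proof:* See Appendix B. $\square$

### 4.3 Bounds For Arbitrary Scores

Following Clivio et al. (2022), we measure the failure of Definition 1 by

$$
\mathcal E^{\mathcal F}_t(\beta):=\mathrm{IPM}_{\mathcal F}\big(P(X\mid B=\beta,T=t),\,P(X\mid B=\beta)\big),
\qquad
\varepsilon_{\mathcal F}:=\sum_{t=0}^1\mathbb E\big[\mathcal E_t^{\mathcal F}(B)\mid T=t\big].
$$

If $\mathcal E_t^{\mathcal F}$ is not measurable, the expectation is read as an outer expectation. The next result is their Proposition 7, again without the rank assumptions.

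**Proposition 3.** *For any score $B=b(X)$ and any class $\mathcal F$,*

$$
\mathcal I_{\mathrm{TV}}(B)\le\mathcal I_{\mathrm{TV}}(X)\le\mathcal I_{\mathrm{TV}}(B)+\varepsilon_{\mathrm{TV}},
\qquad
\mathcal I_{\mathcal F}(X)\le\mathcal I_{\mathcal F_b}(B)+\varepsilon_{\mathcal F}.
$$

*If $B=WX$, then in both cases (E) and (G),*

$$
\frac{1}{|||W|||}\,\mathcal I_D(B)\le\mathcal I_D(X)\le|||A|||\;\mathcal I_D(B)+\varepsilon_D.
$$

*Proof:* See Appendix A.3. $\square$

The proof replaces $T$ by a coin toss with success probability $e_b(B):=P(T=1\mid B)$. This makes $B$ balancing and leaves $X$ untouched, at a cost of at most $\varepsilon_{\mathcal F}$.

Let $e(X):=P(T=1\mid X)$ be the propensity score. Clivio et al. (2022, Appendix C) leave open how the error term relates to the *calibration error* $\mathbb E|e(X)-\hat e(B)|$ of a propensity model $\hat e$ built on the score. For total variation there is a simple answer, an $L^1$ counterpart of the bound of Clivio et al. (2024).

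**Corollary 3.1.** *For any score $B$ and any measurable $\hat e$ with values in $[0,1]$,*

$$
\varepsilon_{\mathrm{TV}}=\frac{\mathbb E|e(X)-e_b(B)|}{\pi(1-\pi)}\le\frac{2\,\mathbb E|e(X)-\hat e(B)|}{\pi(1-\pi)}.
$$

*Proof:* See Appendix B. $\square$

## 5 DISCUSSION AND CONCLUSION

We have proved the imbalance bounds of neural score matching from the tower property, Fubini's theorem and the uniqueness of characteristic functions.

Three parts of the original argument are no longer needed: the theorem on conditional elliptical laws, the conditional Gaussian computation, and the second pass through each proof for non-balancing scores. The first two are replaced by the single formula (3), and the third by a coin toss. The linear bounds also no longer depend on the general IPM bound. We keep from the original the lower bounds (1) and the triangle inequality that produces $\varepsilon_{\mathcal F}$.

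Two limitations remain. 1) All statements concern populations, so Corollary 2.1 does not control the sampling error of a finite matched dataset. 2) The linear bounds still assume elliptical or Gaussian covariates before matching. The proof uses only that the residual is sign-symmetric given the score, or independent of it. Future work could therefore look for bounds under approximate versions of these two properties.

# Appendices

## A PROOFS OF THE BOUNDS

### A.1 Balancing Scores

*Proof of Proposition 1:*

- By (2), both $\mathcal I_{\mathrm{TV}}(X)$ and $\mathcal I_{\mathrm{TV}}(B)$ are at most $\mathbb E|h(B)|$. Both attain this value at the test function $\operatorname{sign}h(B)$.
- By (2), $\Delta[f(X)]=\mathbb E[h(B)f_b(B)]=\Delta[f_b(B)]$. Take absolute values and the supremum over $f\in\mathcal F$. Enlarging $\mathcal F_b$ to $\mathcal G$ can only increase the supremum. $\square$

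### A.2 Linear Scores

*Proof of Proposition 2:* The lower bound is (1). For the upper bound, translate $X$ so that $\mu=0$. Put $S:=W\Sigma W^\top$, $N:=I-AW$ and $R:=NX$, so that $X=AB+R$. Then

$$
N\Sigma W^\top=\Sigma W^\top(I-S^+S)=0,
$$

because each column $c$ of $I-S^+S$ satisfies $Sc=0$, and hence $\|\Sigma^{1/2}W^\top c\|^2=c^\top Sc=0$. The cross terms therefore vanish when we evaluate the characteristic function of $X$ at $W^\top u+N^\top v$:

$$
\mathbb E\exp\big(i\,u^\top B+i\,v^\top R\big)=\phi\big(u^\top Su+v^\top N\Sigma N^\top v\big).
\tag{3}
$$

- *Case (E).* The right-hand side of (3) is even in $v$, so $(B,R)$ and $(B,-R)$ have the same law. By (2), $\Delta[R]=\mathbb E[h(B)R]$, which thus equals its own negative and is zero. Hence $\Delta[X]=A\,\Delta[B]$, and taking norms gives the bound.

- *Case (G).* Here $\phi(s)=e^{-s/2}$, so (3) factorises and $R$ is independent of $B$. Let $P_R$ be its law. For $1$-Lipschitz $f$, identity (2) and Fubini's theorem give
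$$
\Delta[f(X)]=\mathbb E\big[h(B)f(AB+R)\big]=\int\Delta\big[f(AB+r)\big]\,P_R(dr).
$$
By (1), the integrand is at most $|||A|||\;\mathcal I_{\mathrm{Wass}}(B)$ in absolute value. $\square$

### A.3 Arbitrary Scores

*Proof of Proposition 3:* The lower bounds are (1). Let $U$ be uniform on $[0,1]$ and independent of $(X,T)$, and set $T^*:=\mathbf 1\{U\le e_b(B)\}$. Then $(B,T^*)$ has the same law as $(B,T)$, and $X\perp\!\!\!\perp T^*\mid B$. Writing $Q_t$ for the law of $B$ given $T=t$, we therefore have

$$
\begin{aligned}
P(X\mid T=t)&=\int P(X\mid B=\beta,T=t)\,Q_t(d\beta),\\
P(X\mid T^*=t)&=\int P(X\mid B=\beta)\,Q_t(d\beta).
\end{aligned}
$$

So for $f\in\mathcal F$, replacing $T$ by $T^*$ moves the mean of $f(X)$ in group $t$ by at most $\int\mathcal E_t^{\mathcal F}\,dQ_t$. With $\mathcal I^*$ denoting imbalance with respect to $T^*$, this gives

$$
\mathcal I_{\mathcal F}(X)\le\mathcal I^*_{\mathcal F}(X)+\varepsilon_{\mathcal F}.
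$$

Now bound $\mathcal I^*_{\mathcal F}(X)$ by applying Propositions 1 and 2 to $(X,T^*)$. The law of $X$, the class $\mathcal F_b$ and every imbalance in $B$ are unchanged, so all four upper bounds follow. $\square$

## B PROOFS OF THE COROLLARIES

These two results are not used in Appendix A.

*Proof of Corollary 2.1:* Let $\pi':=P'(T=1)$. The difference of group means under $P'$ is $\Delta'[Z]=\mathbb E[H'Z]$, where the expectation is under $P$ and

$$
H':=w(B,T)\Big(\frac{T}{\pi'}-\frac{1-T}{1-\pi'}\Big).
$$

Since $H'$ is a function of $(B,T)$ and $B$ is balancing, $\mathbb E[H'\mid X]$ is a function $h'(B)$. Thus (2) holds for $\Delta'$ and $h'$, while (1) holds under any distribution. Appendix A.2 uses the treatment only through (1) and (2), so it applies unchanged. Its integrals converge because $B$ and $R$ are linear in $X$ and

$$
\mathbb E\big[|h'(B)|(1+\|X\|)\big]\le\mathbb E\big[|H'|(1+\|X\|)\big]<\infty.\qquad\square
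$$

*Proof of Corollary 3.1:* By Bayes' rule, for $Q_1$-almost every $\beta$, the law $P(X\mid B=\beta,T=1)$ has density $e(x)/e_b(\beta)$ with respect to $P(X\mid B=\beta)$. Hence

$$
\mathcal E_1^{\mathrm{TV}}(\beta)=\frac{\mathbb E\big[\,|e(X)-e_b(B)|\;\big|\;B=\beta\big]}{e_b(\beta)}.
$$

The law $Q_1$ has density $e_b/\pi$ with respect to the law of $B$, and $e(X)=0$ almost surely on $\{e_b(B)=0\}$. So the term $t=1$ of $\varepsilon_{\mathrm{TV}}$ equals $\mathbb E|e(X)-e_b(B)|/\pi$. By symmetry, the term $t=0$ is the same with $1-\pi$ in place of $\pi$. Adding the two gives the equality.

For the inequality, note that $e_b(B)-\hat e(B)=\mathbb E[e(X)-\hat e(B)\mid B]$. Therefore $\mathbb E|e_b(B)-\hat e(B)|\le\mathbb E|e(X)-\hat e(B)|$, and the triangle inequality finishes the proof. $\square$
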